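# O(k) Adaptive Fourier Samples Recover Tree-Compressible Signals with Random Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal whose large wavelet coefficients form a rooted tree with k nodes can be recovered from O(k) Gaussian measurements. Many imaging devices can only measure Fourier coefficients, and the known guarantees for them lose several logarithmic factors. We remove these factors for signals whose coefficients have arbitrary magnitudes and independent random signs. Let n be the signal length and let $k \ge \log^{16} n$. If the tree-approximation error obeys a known power-law bound, then O(k) adaptively chosen Fourier samples attain that bound at sparsity k, up to a constant factor. With no decay assumption, $O(k\log(1/\varepsilon))$ samples give a constant times the best k-node error plus $\varepsilon$, for signals of norm at most one and $1/n\le\varepsilon\le 1/2$. The algorithm runs in polynomial time and succeeds with probability 0.9. The same guarantees hold for any fixed signal after one random modulation. For Haar wavelets, we show that dropping either adaptivity or the randomness of the signs forces $\Omega(k\log(n/k))$ samples.**

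## I. Introduction

Model-based compressive sensing promises that structure beyond sparsity saves measurements. Its leading example is the wavelet tree. A signal of length n that is well approximated by a rooted subtree of k coefficients can be recovered from O(k) measurements, instead of $O(k\log(n/k))$ [1]. Recovery requires repeated tree-projections. These can be computed exactly [2], and Hegde, Indyk, and Schmidt [3] showed how to approximate them in near-linear time (see also [4]).

The O(k) guarantee of [1] concerns dense subgaussian matrices. However, the imaging experiment in [3] uses 3.3k *Fourier* measurements, and devices such as MRI scanners offer no other kind. This raises the question of whether the tree model keeps its promise under Fourier sampling.

Existing theory stops short of this. Variable-density sampling recovers wavelet-sparse images from $O(k\log^3k\,\log^2n)$ Fourier samples [5]. Bounds that use the sparsity of each scale still contain logarithmic factors [6–8]. Adaptive schemes achieve O(k) if they can read wavelet coefficients directly and all coefficients in the tree are large [9]. Adaptive Fourier sampling of Haar trees was studied in [10], through simulations and an analysis of 1-sparse signals.

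The closest result is due to Cevher, Kapralov, Scarlett, and Zandieh [11]. They recover a spectrum made of $k_0$ blocks of width $k_1$ from $O((k_0k_1+k_0\log(1+k_0)\log n)\log \mathrm{SNR})$ adaptive samples, up to doubly logarithmic factors. They allow arbitrary signs and prove that adaptivity is necessary. Their importance sampling relies on the blocks being intervals of one fixed width.

In this paper, we show that Fourier sampling can match the Gaussian bound for trees. Let $\sigma_j(x)$ be the error of the best j-node tree approximation to the coefficient vector x. Suppose that the entries of x have independent random signs and that $k\ge\log^{16}n$. Our polynomial-time adaptive algorithm has the following guarantees, each with probability 0.9 (Corollary 4).

- If $\|x\|\le G$ and $\sigma_j(x)\le Gj^{-\alpha}$ for $j\le k$, with G and α known, then $O_\alpha(k)$ samples give error $O(Gk^{-\alpha})$. This is the class of tree-compressible signals from [1]. No linear measurements achieve a better order.
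- If only $\|x\|\le G$ is known and $1/n\le\varepsilon\le1/2$, then $O(k\log(1/\varepsilon))$ samples give error $O(\sigma_k(x))+\varepsilon G$.

The tree and the magnitudes are arbitrary and unknown. The sign assumption can be dropped if the signal is multiplied by a single random mask before sampling, as in [12]. These statements follow from a theorem for arbitrary orthonormal systems, in which the coherence affects only an *additive* term (Theorem 3). For unmasked Haar wavelets, both adaptivity and some assumption on the signal are necessary (Theorem 5).

Our approach has two ingredients. First, every subtree is a union of pieces of logarithmic size, and there are only polynomially many such pieces. From a small pilot sample of a bounded residual, we learn one sampling density that gives low variance on all pieces at once. Second, the residual of an iterative algorithm need not be bounded, and its signs are no longer independent. We therefore clip twice, once in each domain. After this, the only randomness we use is a property of the *original* signal.

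Our results are asymptotic, and we have not optimized the exponent 16. We do not know whether the factor $\log(1/\varepsilon)$ in the second guarantee can be removed.

## II. Background

We write $\|\cdot\|$ for the Euclidean norm, and $x_\Omega$ for x with the entries outside Ω set to zero. Throughout, $B=\lceil\log_2n\rceil$. Running times count arithmetic operations.

### A. Tree-Sparsity

The coordinates of $x\in\mathbb C^n$ are the nodes of a rooted tree with at most d children per node. We treat d as a constant. Let $\mathbb T_k$ be the family of connected subtrees that contain the root and have at most k nodes, and let

$$\sigma_k(x)=\min_{\Omega\in\mathbb T_k}\|x-x_\Omega\|.$$

A minimizer can be found in polynomial time by dynamic programming [2]. A vector supported in a member of $\mathbb T_k$ is *k-tree-sparse*.

Following [13], we cut subtrees into connected pieces of logarithmic size.

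**Lemma 1.** *One can construct in polynomial time a set $\mathcal N$ of $n^{O(1)}$ unit vectors, each with at most B nonzeros, such that for all $e\in\mathbb C^n$ and all rooted subtrees Γ,*

$$\|e_\Gamma\|^2\le 4\left(\frac{2|\Gamma|}{B}+1\right)\max_{h\in\mathcal N}|\langle e,h\rangle|^2 .$$

*Proof:* A *piece* is the vertex set of a walk with at most B vertices. There are at most $n(d+1)^B$ pieces. Cutting a depth-first traversal of Γ covers Γ by at most $2|\Gamma|/B+1$ pieces.

For each piece P, take all nonzero vectors supported on P with entries in $\mathbb Z+\mathrm i\mathbb Z$ and norm at most $4\sqrt B$. Normalize them and put them in $\mathcal N$. There are $2^{O(B)}$ per piece, since the absolute values of their real and imaginary parts sum to at most 16B.

If v is a unit vector on P, rounding $3\sqrt B\,v$ moves it by at most $\sqrt{B/2}$. After normalization, the rounded vector is within distance 1/2 of v. Hence $\|e_P\|\le2\max_h|\langle e,h\rangle|$, and we sum over the cover. ∎

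### B. Sampling from an Orthonormal System

Let U be a known $n\times n$ unitary matrix. A *sample* of x is one entry $(Ux)_t$. An adaptive algorithm may choose t after seeing earlier samples. As in variable-density sampling [5], define

$$\kappa=\sum_t\max_u|U_{tu}|^2,\qquad p(t)=\frac1\kappa\max_u|U_{tu}|^2 .$$

Then p is a probability distribution with full support, and $1\le\kappa\le n$.

In the Fourier–wavelet case, $U=FW$. Here F is the unitary discrete Fourier transform on a dyadic grid of fixed dimension, and the columns of W form a periodic orthonormal wavelet basis of full depth, arranged in the usual tree. The basis has $O(\log n)$ subbands, each consisting of translates of one vector. Translates have the same Fourier magnitudes, so each subband contributes at most 1 to κ. Thus $\kappa=O(\log n)$.

For $v\in\mathbb C^n$, put $f_v(t)=(Uv)_t/\sqrt{p(t)}$. The functions $\varphi_u(t)=U_{tu}/\sqrt{p(t)}$ form an orthonormal basis of $L^2(p)$ and satisfy $|\varphi_u|^2\le\kappa$. The map $v\mapsto f_v$ is an isometry with inverse

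$$\operatorname{coef}(g)_u=\mathbb E_p[g\,\overline{\varphi_u}].$$

For functions, $\|\cdot\|$ denotes the $L^2(p)$ norm. Evaluating $f_x$ at one point costs one sample. We set $H=\lceil\kappa B\rceil$. By Cauchy–Schwarz,

$$|f_h|^2\le H\quad\text{and}\quad \mathbb E_p|f_h|^2=1\qquad\text{for all }h\in\mathcal N. \tag{1}$$

We use two standard facts about i.i.d. copies of a random variable X with variance at most V.

- *Bernstein's inequality.* If X is real and $|X-\mathbb EX|\le\beta$, the mean of m copies is within $\sqrt{2V\lambda/m}+\beta\lambda/m$ of $\mathbb EX$, with probability at least $1-2e^{-\lambda}$.
- *Median of means.* From $O((1+V/\tau^2)\log(1/\delta))$ copies, one can estimate $\mathbb EX\in\mathbb C$ to within τ, with probability at least $1-\delta$.

### C. Flat Signals

Let $\operatorname{clip}_\mu$ be the nearest-point projection of $\mathbb C$ onto the disc of radius μ, and let $\operatorname{soft}_\mu(z)=z-\operatorname{clip}_\mu(z)$. Both maps are 1-Lipschitz. We apply them entrywise to vectors and pointwise to functions. For $\Phi\ge1$, call x *Φ-flat* if

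$$\|f_{\operatorname{clip}_\mu(x)}\|_\infty\le\Phi\,\|\operatorname{clip}_\mu(x)\|\qquad\text{for all }\mu>0 .$$

This deterministic property is all that we need from the random signs.

**Lemma 2.** *In each of the following cases, with probability at least $1-8/n$, the vector x is Φ-flat with $\Phi^2=24\kappa\ln n$.*

*(a) U is any unitary matrix, and x is obtained from a fixed vector by multiplying its entries by independent uniform signs.*

*(b) x is fixed and $U=FDW$, where D is diagonal with independent uniform signs. On the same event, $\kappa\le12\ln n$.*

*Proof:* For independent signs $\xi_u$ and a fixed complex vector a, Hoeffding's inequality gives

$$\Pr\Big[\,\big|\textstyle\sum_u\xi_ua_u\big|^2>12\ln n\,\|a\|^2\Big]\le4n^{-3}. \tag{2}$$

First let μ range over the at most n values $|x_u|$, and put $c=\operatorname{clip}_\mu(x)$. In case (a), clipping commutes with sign changes. So (2) and a union bound give $|f_c(t)|^2\le12\kappa\ln n\,\|c\|^2$ for all t and all these μ.

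In case (b), apply (2) to the entries of U and of the vectors Uc. We get $|U_{tu}|^2\le12\ln n/n$ and $|(Uc)_t|^2\le12\ln n\,\|c\|^2/n$. The first bound gives $\kappa\le12\ln n$. Rows of U have unit norm, so $p(t)\ge1/(\kappa n)$, and we obtain the same bound on $f_c$ as before.

For any other μ, the vector $\operatorname{clip}_\mu(x)$ is a convex combination $\theta c_1+(1-\theta)c_2$, where each $c_i$ is zero or one of the vectors above. Since $\langle c_1,c_2\rangle\ge0$, we have $\theta\|c_1\|+(1-\theta)\|c_2\|\le\sqrt2\,\|\operatorname{clip}_\mu(x)\|$. This gives the lemma. ∎

## III. Adaptive Tree-Sparse Recovery

We first show how to estimate the coefficients of a bounded function on all small subtrees at once. We then reduce one step of recovery to this task, and finally iterate.

### A. Learning where to sample

Let w be a function that we can evaluate, and let $q>0$ satisfy $\mathbb E_pq=1$. If t is drawn from the distribution qp, then $w(t)\overline{f_h(t)}/q(t)$ is an unbiased estimate of $\langle\operatorname{coef}(w),h\rangle$. Its second moment is

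$$\mathbb E_p\big[|w|^2|f_h|^2/q\big].$$

For $q=1$, (1) bounds this only by $H\|w\|^2$, and the factor H would multiply the number of samples. We want a single q that makes it $O(\|w\|^2)$ for every $h\in\mathcal N$.

Such a density exists. Among mixtures q of the functions $|f_h|^2$, take one that maximizes $\mathbb E_p[|w|^2\ln q]$. The desired inequality is then the optimality condition for a log-optimal portfolio [14]. Alg. 1 builds a short mixture greedily from a pilot sample, in the spirit of [15]. In it, $C_1$ is a sufficiently large integer constant.

**Algorithm 1** (ESTIMATE) Coefficients of a bounded function

```
1: function Estimate(w, K, R)
2:     M ← ⌈C₁ R² H⁴ B⌉,   m ← C₁K + M,   Q₀ ← H
3:     evaluate w at M i.i.d. points from p; let Ê be their average
4:     for j ← 0, ..., H² − 1 do
5:         V_j ← max over h ∈ 𝒩 of Ê[ |w|² |f_h|² / Q_j ]
6:         Q_{j+1} ← Q_j + |f_h|²  for a maximizer h
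7:     choose j minimizing (H + j)·V_j,   q ← Q_j / (H + j)
8:     evaluate w at m new i.i.d. points t₁, ..., t_m from qp
9:     return z with z_u = (1/m) Σ_i w(t_i) conj(φ_u(t_i)) / q(t_i)
```

**Theorem 1.** *Let $R\ge1$, $\Delta>0$, and $\|w\|_\infty\le R\Delta$. Then* ESTIMATE(w, K, R) *evaluates w at $O(K+R^2H^4B)$ points. With probability at least $1-n^{-2}$, its output z satisfies*

$$\|(z-\operatorname{coef}(w))_\Gamma\|\le\frac{\|w\|+\Delta}{16}\qquad\text{for all }\Gamma\in\mathbb T_{2K}.$$

*Proof:* By (1), $\mathbb E_pQ_j=H+j$, so qp is a probability distribution. Moreover, $q\ge H/(H+H^2)\ge1/(2H)$.

We first bound the second moments on the pilot sample. Put $a_j=(Q_{j+1}-Q_j)/Q_j$. By (1) we have $0\le a_j\le1$, so $a_j\le2\ln(1+a_j)$. Hence, pointwise,

$$\sum_{j<H^2}a_j\le2\ln\frac{Q_{H^2}}{Q_0}\le2\ln(1+H^2)\le4\ln(1+H).$$

Multiplying by $|w|^2$ and averaging gives $\sum_jV_j\le4\ln(1+H)\,\widehat{\mathbb E}|w|^2$. Since $\sum_{j<H^2}1/(H+j)\ge\ln(1+H)$, the index chosen in line 7 has $(H+j)V_j\le4\widehat{\mathbb E}|w|^2$. In other words,

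$$\widehat{\mathbb E}\big[|w|^2|f_h|^2/q\big]\le4\,\widehat{\mathbb E}|w|^2\qquad\text{for all }h\in\mathcal N. \tag{3}$$

Next, we pass from the pilot to p. Consider the function $|w|^2$ and all functions $|w|^2|f_h|^2/q'$, where $h\in\mathcal N$ and $q'$ is any density that line 7 could produce. Each $q'$ is specified by fewer than $H^2$ elements of $\mathcal N$. So this is a fixed family of $\exp(O(H^2B))$ functions, with values in $[0,\beta]$ for $\beta=2R^2H^2\Delta^2$.

A member g of the family has variance at most $\beta\,\mathbb E_pg$. Apply Bernstein's inequality with $\lambda=O(H^2B)$ and take a union bound. With probability at least $1-n^{-2}/2$, every member satisfies

$$|\widehat{\mathbb E}g-\mathbb E_pg|\le\tfrac12\mathbb E_pg+\frac{2\beta\lambda}M\le\tfrac12\mathbb E_pg+\Delta^2 .$$

Put $\rho=\|w\|+\Delta$. Applying the last bound to both sides of (3) gives

$$\mathbb E_p\big[|w|^2|f_h|^2/q\big]\le8\big(\tfrac32\|w\|^2+\Delta^2\big)+2\Delta^2\le12\rho^2 . \tag{4}$$

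Finally, condition on a pilot for which (4) holds. The number $\langle z,h\rangle$ is the mean of m independent copies of $w\overline{f_h}/q$. Each copy has expectation $\langle\operatorname{coef}(w),h\rangle$, second moment at most $12\rho^2$, and modulus at most $2R\Delta H^{3/2}$. Apply Bernstein's inequality to the real and imaginary parts with $\lambda=O(B)$. With probability at least $1-n^{-2}/2$, all $h\in\mathcal N$ satisfy

$$|\langle z-\operatorname{coef}(w),h\rangle|=O\Big(\rho\sqrt{B/m}+R\Delta H^{3/2}B/m\Big)=O\Big(\rho\sqrt{B/m}\Big),$$

where we used $m\ge R^2H^3B$. By Lemma 1, the squared error on any $\Gamma\in\mathbb T_{2K}$ is $O(\rho^2(K+B)/m)$. The hidden constant does not depend on $C_1$, and $m\ge C_1(K+B)$. So this is at most $\rho^2/256$ for large $C_1$. ∎

### B. Reducing the error

Let $\widehat x$ be the current estimate and let $r=x-\widehat x$. We cannot apply Theorem 1 to $f_r$ directly, because $f_r$ may have tall spikes even if x is flat.

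Alg. 2 handles this in two steps. It first estimates $\operatorname{soft}_\mu(x)$, with μ so large that its support can be found without using the tree. Here we use median estimates from random samples, as in sparse Fourier transforms [16], followed by leverage-score sampling [17]. After we subtract this estimate, the remaining function is close in $L^2(p)$ to $f_{\operatorname{clip}_\mu(x)}$, which is bounded by flatness. We can therefore clip the samples at little cost.

**Algorithm 2** (REFINE) One recovery step

```
 1: function Refine(x̂, K, Δ, L, Φ)                    ▷ r = x − x̂
 2:     μ ← LΔ√(H/K),   Θ ← 2ΦLΔ√H
 3:     draw O(K + B) points from p
 4:     a_u ← x̂_u + median of means of f_r·conj(φ_u), for all u
 5:     S ← positions of the min(2K, n) largest |a_u|
 6:     q_S ← Σ_{u∈S} |φ_u|² / |S|;  draw 512K points from q_S·p
 7:     b_u ← x̂_u + mean of f_r·conj(φ_u)/q_S for u ∈ S;  b_u ← 0 otherwise
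 8:     s ← soft_μ(b)
 9:     g ← clip_Θ(f_{x̂−s}),   w ← clip_Θ(f_{x−s}) − g
10:     z ← s + coef(g) + Estimate(w, K, 2Θ/Δ)
11:     return z_Ω, where Ω ∈ 𝕋_K maximizes ‖z_Ω‖
```

The function g is known. The function w is evaluated on demand, at the cost of one sample per point. All random draws are fresh.

**Theorem 2.** *Let $L\ge2$.* REFINE *always uses $O(K+\Phi^2L^2H^5B)$ samples. Suppose that $\sigma_K(x)\le\Delta$, that x is within distance Δ of a Φ-flat vector $x^\circ$, and that $\|x-\widehat x\|\le L\Delta$. Then there is an event $\mathcal E$ of probability at least $1-2n^{-2}$ such that the output $x'$ satisfies*

$$\mathbb E\big[\|x-x'\|\,\mathbf 1_{\mathcal E}\big]\le6\Delta+\tfrac14\|x-\widehat x\| .$$

*Proof:* We always have $\|w\|_\infty\le2\Theta$. So Theorem 1 applies with $R=4\Phi L\sqrt H$, which gives the sample bound.

*Large coefficients.* For t drawn from p, the variable $f_r(t)\overline{\varphi_u(t)}$ has mean $r_u$ and second moment at most $\kappa L^2\Delta^2\le\mu^2K/B$. Hence $O(K+B)$ samples give $\|a-x\|_\infty\le\mu/4$ with probability at least $1-n^{-2}$. Let $\mathcal E$ be the event that this bound and the conclusion of Theorem 1 both hold.

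At most $K+4\Delta^2/\mu^2\le2K$ entries of x exceed $\mu/2$ in modulus. On $\mathcal E$, at most 2K entries of a therefore exceed $3\mu/4$. These include every u with $|x_u|>\mu$, so all such u lie in S. Consequently $\operatorname{soft}_\mu(x)=\operatorname{soft}_\mu(x_S)$, and

$$\|s-\operatorname{soft}_\mu(x)\|\le\|b-x_S\|. \tag{5}$$

Given S, line 7 is an unbiased estimate of $x_S$. The vector $(f_r\overline{\varphi_u}/q_S)_{u\in S}$ has expected squared norm at most $|S|\,\|r\|^2$. Thus

$$\mathbb E\|b-x_S\|\le\sqrt{\frac{2K}{512K}}\;\|r\|=\frac{\|r\|}{16}. \tag{6}$$

*Clipping.* Let $c=\operatorname{clip}_\mu(x^\circ)$. Then

$$\|c\|\le\|\operatorname{clip}_\mu(x)\|+\Delta\le\sqrt K\mu+2\Delta\le2L\Delta\sqrt H .$$

Flatness gives $\|f_c\|_\infty\le\Theta$. Since $\operatorname{clip}_\Theta$ selects the nearest point of the disc, (5) implies that on $\mathcal E$,

$$\|\operatorname{clip}_\Theta(f_{x-s})-f_{x-s}\|\le\|f_c-f_{x-s}\|\le\Delta+\|b-x_S\|. \tag{7}$$

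Since $\operatorname{clip}_\Theta$ is 1-Lipschitz, we also have $|w|\le|f_r|$ pointwise. Hence $\|w\|\le\|r\|$.

Let e be the output of ESTIMATE minus $\operatorname{coef}(w)$. Lines 9 and 10 give

$$z-x=e+\operatorname{coef}\big(\operatorname{clip}_\Theta(f_{x-s})-f_{x-s}\big).$$

By Theorem 1 and (7), on $\mathcal E$ every $\Gamma\in\mathbb T_{2K}$ satisfies

$$\|(z-x)_\Gamma\|\le\frac{\|r\|+\Delta}{16}+\Delta+\|b-x_S\|. \tag{8}$$

*Projection.* We finish with the usual hard-thresholding argument. Let $T\in\mathbb T_K$ attain $\sigma_K(x)$, and let $\Gamma=T\cup\Omega\in\mathbb T_{2K}$. The choice of Ω gives $\|z_\Gamma-z_\Omega\|\le\|z_\Gamma-z_T\|\le\|z_\Gamma-x_T\|$. Therefore

$$\|x-z_\Omega\|\le\Delta+2\|z_\Gamma-x_T\|\le3\Delta+2\|(z-x)_\Gamma\| .$$

Substituting (8) and taking expectations with (6) proves the theorem. ∎

### C. The full recovery algorithm

We now run REFINE at geometrically decreasing error scales. Each scale has its own sparsity, so the early steps are cheap for compressible signals.

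**Theorem 3.** *Let U be unitary. There is an adaptive algorithm that is given $\Phi\ge1$, a bound $G\ge\|x\|$, and integers $k_1,\dots,k_N\in[1,n]$. It runs in time polynomial in n and N, and uses*

$$O(k_1+\dots+k_N)+O(N^3\Phi^2\kappa^5\log^6n)$$

*samples. Put $\Delta_i=2^{-i}G$. Let $0\le I\le N$ be any index, unknown to the algorithm, such that for all $1\le i\le I$ we have $\sigma_{k_i}(x)\le\Delta_i$ and x is within distance $\Delta_i$ of a Φ-flat vector. Then the output $\widehat x$ is $(\max_ik_i)$-tree-sparse and, with probability at least 0.95,*

$$\|x-\widehat x\|\le2400\,\Delta_I .$$

*Proof:* We may assume $n\ge200$ and $N,\Phi\le n$. Otherwise the budget allows us to read all of Ux and project. Set $L=2400N$, $\widehat x_0=0$, and

$$\widehat x_i=\text{REFINE}(\widehat x_{i-1},k_i,\Delta_i,L,\Phi),\qquad i=1,\dots,N .$$

Theorem 2 bounds the number of samples. Every step takes polynomial time, because $|\mathcal N|=n^{O(1)}$.

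For $i\le I$, let $\mathcal G_i$ be the event that in every step $j\le i$, we had $\|x-\widehat x_{j-1}\|\le L\Delta_j$ and the event of Theorem 2 occurred. Put $e_i=\mathbb E[\|x-\widehat x_i\|\mathbf 1_{\mathcal G_i}]/\Delta_i$. Then $e_0\le1$. Theorem 2, applied conditionally on the past, gives $e_i\le6+e_{i-1}/2$. So $e_i\le12$, and Markov's inequality gives

$$\Pr[\mathcal G_{i-1}\setminus\mathcal G_i]\le24/L+2n^{-2}.$$

Hence $\Pr[\mathcal G_I]\ge0.98$. By Markov's inequality again, $\|x-\widehat x_I\|\le600\Delta_I$ with probability at least 0.96.

Since I is unknown, we select an iterate by pairwise tests, as in minimum-distance estimation [18]. For each ordered pair with $\widehat x_i\ne\widehat x_j$, let v be the unit vector in the direction $\widehat x_j-\widehat x_i$. Draw t with probability $|(Uv)_t|^2$. The ratio $(U(x-\widehat x_i))_t/(Uv)_t$ has mean $\langle x-\widehat x_i,v\rangle$ and second moment at most $\|x-\widehat x_i\|^2$. With $O(N^2\log(N+1))$ samples in total, median of means gives estimates $\gamma_{ij}$ whose errors are all at most $\|x-\widehat x_i\|/10$, with probability at least 0.99. We return the iterate with the smallest score $\max_j|\gamma_{ij}|$, or any iterate if they all coincide.

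Let the best iterate have error E. Its score is at most 1.1E. Any different iterate $\widehat x_i$, tested against the best one, has $|\langle x-\widehat x_i,v\rangle|\ge\|x-\widehat x_i\|-2E$. So its score is at least $0.9\|x-\widehat x_i\|-2E$. The returned iterate therefore has error at most 4E. ∎

Theorem 3 only requires x to be close to a flat vector. It therefore also covers measurement noise, since adding a fixed noise vector to Ux perturbs x by a vector of the same norm. We now specialize to Fourier sampling.

**Corollary 4.** *Let $\log^{16}n\le k\le n$, and let $G\ge\|x\|$ be known. Suppose that either $U=FW$ and x has fixed entries multiplied by independent uniform signs, or $U=FDW$ for a known random sign mask D and x is fixed. In each case below, a polynomial-time adaptive algorithm returns a k-tree-sparse $\widehat x$ that satisfies the stated bound with probability at least 0.9. Here C is an absolute constant.*

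*(a) If $\sigma_j(x)\le Gj^{-\alpha}$ for all $j\le k$ and a known $\alpha>0$, then $O_\alpha(k)$ samples give $\|x-\widehat x\|\le CGk^{-\alpha}$.*

*(b) For $1/n\le\varepsilon\le1/2$, a total of $O(k\log(1/\varepsilon))$ samples gives $\|x-\widehat x\|\le C\sigma_k(x)+\varepsilon G$.*

*Proof:* We may again assume $n\ge200$. By Section II-B and Lemma 2, with probability at least $1-8/n$ we have $\kappa=O(\log n)$ and x is flat with $\Phi^2=O(\log^2n)$. In the masked case, we abort if $\kappa>12\ln n$. The additive term in Theorem 3 is then $O(N^3\log^{13}n)$, which is O(k) for $N=O(\log n)$.

For (a), take $N=\lfloor\alpha\log_2k\rfloor$ and $k_i=\lceil2^{i/\alpha}\rceil\le k$, and return zero if $N=0$. Then $I=N$ is admissible and $\Delta_N\le2Gk^{-\alpha}$. The $k_i$ grow geometrically, so their sum is $O_\alpha(k)$.

For (b), take $k_i=k$ and $N=\lceil\log_2(2400/\varepsilon)\rceil$. The largest admissible I satisfies $I=N$ or $\Delta_I<2\sigma_k(x)$. ∎

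## IV. Lower Bounds

The order k in Corollary 4 cannot be improved, even with arbitrary adaptive linear measurements. Let x be an isotropic Gaussian vector on a fixed subtree with j nodes. After $j/4$ measurements, it is still isotropic Gaussian on an affine subspace of dimension at least $3j/4$. So the error is $\Omega(\|x\|)$ with high probability. For (a), take j to be a small constant multiple of k, and scale x to have norm about $Gj^{-\alpha}/2$. For (b) with small ε, take $j=k$ and norm about $G/2$.

We next show that neither adaptivity nor the assumption on the signal can be dropped. Let $n=2^J$ and $U=FW$, where W is the one-dimensional Haar basis. For a fixed constant $C\ge1$, consider the requirement

$$\|x-\widehat x\|\le C\sigma_k(x)+\tfrac14\quad\text{with probability at least }\tfrac23,\text{ whenever }\|x\|\le2. \tag{9}$$

For random signs, $k\ge\log^{16}n$, and large C, Corollary 4(b) achieves (9) with O(k) adaptive samples. Part (a) below uses signals that are concentrated on few measurements, as in [11].

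**Theorem 5.** *For every C there are $c,C'>0$ such that, for $C'\log n\le k\le n$, each of the following needs at least $ck\log(n/k)$ samples:*

*(a) an adaptive algorithm that satisfies (9) for every $x\in\mathbb C^n$;*

*(b) a nonadaptive algorithm that satisfies (9) for every fixed vector multiplied by independent uniform signs.*

*Proof:* Index the frequencies by $t\in(-n/2,n/2]$. Level j contains $2^j$ wavelets, for $0\le j<J$. The projection $E_j$ onto levels j and above subtracts the averages over dyadic intervals of length $\ell=n/2^j$. Thus $\|E_jv\|\le\ell\|\nabla v\|$, where ∇ is the cyclic difference operator. Applying this to the part of v with $|t|\le2^j$, and the trivial bound to the rest, gives

$$\|E_jv\|^2\le8\pi^2\sum_t\min(1,t^2/4^j)\,|(Fv)_t|^2 . \tag{10}$$

(a) Fix a power of two A with $8\pi^2/A^2+1/A\le1/(4C)^2$. Let P be the largest power of two with $1+2J+4A^2P\le k$. Then $P=\Omega_C(k)$ if $C'$ is large. For each j with $P\le2^j\le n/(4A)$, split $[2^j,2^{j+1})$ into P windows of $\omega=2^j/P$ frequencies. This gives $Z=\Omega_C(k\log(n/k))$ disjoint windows.

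For a given window, let v be the unit vector with $Fv=\omega^{-1/2}$ on the window and zero elsewhere. At cyclic distance s from the origin, $|v|^2\le n/(4\omega s^2)$. Let Y be the union of the two dyadic intervals of length $An/\omega$ adjacent to the origin, or the whole domain if $\omega\le2A$. The energy of v outside Y is at most $1/A$.

Define $j'$ by $2^{j'}=2A\cdot2^j$. Keep the root and all wavelets at levels below $j'$ whose supports meet Y. They form a rooted subtree with at most $1+2J+4A^2P\le k$ nodes. The omitted wavelets below level $j'$ carry energy at most $1/A$. By (10), the remaining levels carry at most $8\pi^2/A^2$. So $x=W^*v$ has $\sigma_k(x)\le1/(4C)$, and (9) demands error at most 1/2 on both x and $-x$.

Fix the randomness of an algorithm with m samples, and run it on the zero signal. For every window that this run misses, the algorithm gives the same output on x and $-x$, and so fails on one of them. Its average success probability is at most $1/2+m/(2Z)$. Hence $m\ge Z/3$.

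(b) Let $k'=\lfloor k/4\rfloor$. Choose j uniformly among the levels with $2^j\ge k'$, of which there are at least $\log_2(n/k)$, and reveal it to the decoder. Let $x=y+\zeta$, where all entries of y and ζ are independent centered complex Gaussians.

- The vector y has variance $1/k'$ on the first $k'$ nodes of level j, and is zero elsewhere.
- The vector ζ has variance $\eta2^{-j}\min(1,2^{-3(i-j)/2})$ at each node of level i, and $\eta2^{-j}$ at the root. Here η is a small constant depending on C.

The law of x is invariant under sign changes, so the guarantee applies to it. The support of y has a rooted closure of size at most $2k'+J+1\le k$. Thus $\sigma_k(x)\le\|\zeta\|$. Also $\mathbb E\|\zeta\|^2\le5\eta$.

Put $\theta_t=|t|/2^j$, and let Σ be the covariance of $W\zeta$. By (10),

$$v^*\Sigma^{-1}v\le\frac{2^j}\eta\Big(\|v\|^2+\sum_{i>j}2^{3(i-j)/2}\|E_iv\|^2\Big)\le\sum_t\frac{|(Fv)_t|^2}{\nu_t},$$

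where $1/\nu_t=O(2^j/\eta)\max(1,\theta_t)^{3/2}$. So the covariance of $U\zeta$ dominates $\operatorname{diag}(\nu_t)$. Summing a geometric series shows that a wavelet ψ of level j has

$$|(F\psi)_t|^2\le\frac{2^j\sin^4(\pi t/2^{j+1})}{t^2}=O(2^{-j})\min(\theta_t,1/\theta_t)^2$$

for $t\neq0$, and $(F\psi)_0=0$.

Fix the set Λ of m sampled frequencies, which is independent of j. Let X be the submatrix of U with rows Λ and columns in the support of y. Let $\Sigma_\Lambda$ be the covariance of $(U\zeta)_\Lambda$. Given the samples, y is Gaussian with covariance $(k'\,\mathrm{Id}+X^*\Sigma_\Lambda^{-1}X)^{-1}$. The trace of this matrix is at least

$$1-\frac{\operatorname{tr}(X^*\Sigma_\Lambda^{-1}X)}{k'^2}\ \ge\ 1-O\Big(\frac1{\eta k'}\Big)\sum_{t\in\Lambda\setminus\{0\}}\min(\theta_t,1/\theta_t)^{1/2}.$$

For each t, the summand adds up to O(1) over all j. If $m<ck\log(n/k)$ for small c, the trace is therefore at least 3/4 with probability at least 0.95 over j.

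All eigenvalues of this covariance are at most $1/k'$. By Chebyshev's inequality, y is then at distance at least 0.7 from its conditional mean with probability $1-O(1/k')$. The same holds for its distance from any estimate, since a Gaussian gives a ball of fixed radius the most mass when the ball is centered at the mean (Anderson's inequality).

Finally, $\|\zeta\|\le10\sqrt\eta$ with probability at least 0.95, and $\|y\|\le3/2$ with probability $1-O(1/k')$. For small η and large $C'$, with probability more than 1/2 we thus have $\|x\|\le2$ and

$$\|x-\widehat x\|\ge0.7-\|\zeta\|>C\sigma_k(x)+\tfrac14 .$$

This contradicts (9). ∎

## References

[1] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, 2010.

[2] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," *IEEE Sig. Proc. Let.*, 2013.

[3] C. Hegde, P. Indyk, and L. Schmidt, "A fast approximation algorithm for tree-sparse recovery," in *ISIT*, 2014.

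[4] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *SODA*, 2017.

[5] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Proc.*, 2014.

[6] B. Adcock, A. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," *Forum Math. Sigma*, 2017.

[7] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[8] B. Adcock, S. Brugiapaglia, and M. King-Roskamp, "Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing," arXiv:1905.10028.

[9] A. Soni and J. Haupt, "On the fundamental limits of recovering tree sparse vectors from noisy linear measurements," *IEEE Trans. Inform. Theory*, 2014.

[10] M. Davenport, A. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Trans. Sig. Proc.*, 2016.

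[11] V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, "An adaptive sublinear-time block sparse Fourier transform," in *STOC*, 2017.

[12] G. Puy, P. Vandergheynst, R. Gribonval, and Y. Wiaux, "Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques," *EURASIP J. Adv. Sig. Proc.*, 2012.

[13] J. Huang, T. Zhang, and D. Metaxas, "Learning with structured sparsity," *J. Mach. Learning Res.*, 2011.

[14] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 16.

[15] J. Li and A. Barron, "Mixture density estimation," in *NIPS*, 1999.

[16] V. Nakos, Z. Song, and Z. Wang, "(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless," in *FOCS*, 2019.

[17] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, 2017.

[18] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
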